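# Uniform approximation of Preisach hysteresis by Duhem operators: the optimal rate, and the exact constant for stable operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a Duhem operator with $n$ real states can reproduce a Preisach operator. The error is the supremum over all times and all piecewise monotone inputs with values in $[-1,1]$. The Preisach weight $\mu$ may change sign, as it does for butterfly loops; we assume that $|\mu|$ is continuous and that $\mu$ is continuous almost everywhere. The answer depends on one number $J$, the supremum of a weighted length over monotone paths in the Preisach plane. Every well-posed Duhem operator with continuous vector fields and output map has error at least $(J^2/4-o(1))/n$. Among incrementally stable operators with bounded state, the infimum of the error is $(J^2+o(1))/n$, and it equals $|\mu|/(n+1)$ when $\mu$ is constant. These last two values are approached by decoupled scalar Duhem equations that satisfy Babuška's conditions, combined with a static output map.

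## I. INTRODUCTION

Hysteresis in magnetic materials, piezoelectric actuators and friction is mostly described by two families of models. The Preisach model superposes a continuum of relays and remembers an unbounded list of past input extrema [3], [4]. The Duhem model is a differential equation whose vector field switches with the direction of the input [5]–[7]. Its state is finite-dimensional, which makes it convenient for simulation and control.

Both families have been used for butterfly loops. In [9], such loops are obtained by passing a simple loop through a static map. Vasquez-Beltran, Jayawardhana and Peletier obtain them from Preisach operators with sign-changing weights in [2], and from scalar Duhem operators in [1]. The second construction rests on Babuška's monotonicity conditions [8], which are used in [1] to prove accommodation, that is, convergence to a periodic response. The same phenomenon thus has an infinite-dimensional and a finite-dimensional description. We ask how many states a Duhem operator needs in order to replace a given Preisach operator, and how much accuracy is lost by imposing Babuška's conditions.

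Earlier work mainly provides constructions. A Preisach operator is a superposition of functions of play operators [4], and discretizing this superposition gives an error $O(1/n)$. Finite banks of plays and the choice of their parameters are studied in [10]–[12]. Frydrych [13] studies the minimality of the exact list of extrema and raises the question of approximate representations. Ortiz and Pedregal [14] study optimal encodings of input histories for elastic-plastic laws, with the error normalized by the variation of the input. We know of no published result showing that the rate $1/n$ is optimal among all Duhem operators. The usual lower-bound method, which applies the Borsuk–Ulam theorem to an encoding of the past [15], cannot give more than order $n^{-2}$ here (Section III-C).

Our results are expressed through the number

$$J=J(\mu):=\sup_\gamma\int_0^1\sqrt{|\mu(\gamma(s))|\,|\alpha'(s)|\,\beta'(s)}\;ds, \tag{1}$$

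where $\gamma=(\alpha,\beta)$ ranges over the piecewise linear paths in the Preisach triangle with $\alpha$ nonincreasing and $\beta$ nondecreasing. This functional is known from longest monotone subsequences of random points [16]. Throughout, $|\mu|$ is continuous, $\mu$ is continuous almost everywhere, and the error is uniform over all times and all piecewise monotone inputs in $[-1,1]$.

The first main result, in Section III, is the lower bound $(J^2/4-o(1))/n$. It holds for every well-posed Duhem operator with $n$ states and continuous data, without any assumption of stability, Lipschitz bounds or finite precision. The proof follows a cohomology class on a pair of invariant sets, a device suggested by Conley's index pairs [17].

The second main result, in Section IV, concerns incrementally stable operators with bounded state. Their optimal error is $(J^2+o(1))/n$, and it is exactly $|\mu|/(n+1)$ for a constant weight. The lower bound combines the Hobby–Rice sphere of sign patterns [18], [19] with minimal ideals of compact semigroups [20]. The upper bound places generalized plays on the level curves of the value function of (1), and it satisfies Babuška's conditions. Hence these conditions cost nothing asymptotically among stable operators, and at most a factor four among all operators. We do not determine the exact constant for operators that are not stable. Section IV ends with butterfly examples and with the strict version of Babuška's conditions.

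## II. PRELIMINARIES

**Notation.** We write $|\cdot|$ for the Euclidean norm, the length of an interval and the area of a planar set, and $\mu(A):=\int_A\mu$. An *input* is a piecewise monotone, absolutely continuous function $u:[0,\infty)\to[-1,1]$. Unless stated otherwise, $u(0)=-1$.

### A. The Preisach operator

Let $\Delta:=\{(\alpha,\beta):-1\le\beta\le\alpha\le1\}$. The relay $R_{\alpha,\beta}(u)$ starts at $-1$, switches to $+1$ when $u>\alpha$, and switches to $-1$ when $u<\beta$. The Preisach operator is

$$[\mathcal P(u)](t):=\int_\Delta\mu(\alpha,\beta)\,[R_{\alpha,\beta}(u)](t)\,d\alpha\,d\beta .$$

We assume that $|\mu|$ is continuous on $\Delta$ and that $\mu$ is continuous almost everywhere. Statements about relays are understood up to sets of area zero.

For $p=(\alpha_p,\beta_p)\in\Delta$, let

$$I(p):=[\beta_p,\alpha_p],\qquad O(p):=\{(\alpha,\beta)\in\Delta:\alpha>\alpha_p,\ \beta<\beta_p\}.$$

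We write $p\preceq q$ if $I(q)\subset I(p)$, and in that case we put

$$Q(p,q):=[\alpha_q,\alpha_p]\times[\beta_p,\beta_q].$$

Two facts follow directly from the definition of a relay.

- **(R1)** A piece of input with values in $I(p)$ switches no relay in $O(p)$.
- **(R2)** If it also visits both ends of $I(p)$, the final states of the relays outside $O(p)$ do not depend on the earlier input. The relays with $\alpha<\alpha_p,\ \beta<\beta_p$ end at $+1$, and those with $\alpha>\alpha_p,\ \beta>\beta_p$ end at $-1$. For $p\preceq q$, these two groups cover $O(q)\setminus(O(p)\cup Q(p,q))$.

A *monotone path* is a continuous piecewise linear map $\gamma:[0,1]\to\Delta$ with $\gamma(s)\preceq\gamma(t)$ for $s\le t$. We denote the integral in (1) by $\ell_\mu(\gamma)$. The inequality $2\sqrt{|\alpha'|\beta'}\le|\alpha'|+\beta'$ gives $\ell_1(\gamma)\le1$, with equality for $\gamma(s)=(1-s,s-1)$. Hence $J^2=|\mu|$ when $|\mu|$ is constant.

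The next lemma is the form in which $J$ enters both lower bounds.

**Lemma II.1.** *Let $0<S<J$. There are a monotone path $\gamma$, a partition $0=\tau_0<\dots<\tau_M=1$ and a continuous nondecreasing function $\Lambda$ with $\Lambda(0)=0$, $\Lambda(1)=S$, such that*

$$|\mu(Q(\gamma(s),\gamma(t)))|\ge(\Lambda(t)-\Lambda(s))^2 \tag{2}$$

*whenever $\tau_{i-1}\le s\le t\le\tau_i$ for some $i$. If $\mu$ is constant, one can take $S=J$ and $M=1$.*

*Proof.* Choose $\gamma$ with $\ell_\mu(\gamma)>S$. Since $|\mu|$ is continuous, this inequality survives a slight homothety that moves $\gamma$ into the interior of $\Delta$, followed by a small translation. By Fubini's theorem, we can choose the translation so that $\mu$ is continuous at $\gamma(s)$ for almost every $s$.

Take a partition such that $\gamma$ is affine on each of its intervals. Put $Q_i=Q(\gamma(\tau_{i-1}),\gamma(\tau_i))$ and

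$$m_i=\max\{0,\ \inf_{Q_i}\mu,\ \inf_{Q_i}(-\mu)\}.$$

Define $\Lambda(0)=0$ and $\Lambda'=\sqrt{m_i|\alpha'|\beta'}$ on the $i$th interval. Then (2) holds. As the mesh tends to zero, $\Lambda(1)\to\ell_\mu(\gamma)$ by dominated convergence. Fix a partition with $\Lambda(1)\ge S$ and scale $\Lambda$ down.

For constant $\mu$, take $\gamma(s)=(1-s,s-1)$ and $\Lambda(s)=\sqrt{|\mu|}\,s$. $\square$

### B. Duhem operators of order $n$

As in [7], we allow a vector state and an output map. A *Duhem operator of order $n\ge1$* is the map $\Phi:u\mapsto y$ given by

$$\dot x=\begin{cases}f_1(u,x)\,\dot u,&\dot u\ge0,\\ f_2(u,x)\,\dot u,&\dot u<0,\end{cases}\qquad x(0)=x_0\in\mathbb R^n,\qquad y=h(u,x), \tag{3}$$

where $f_1,f_2,h$ are continuous. We always assume that (3) is well posed: from every initial point, $dx/d\upsilon=f_1(\upsilon,x)$ has a unique solution up to $\upsilon=1$, and $dx/d\upsilon=f_2(\upsilon,x)$ has a unique solution down to $\upsilon=-1$. These solutions then depend continuously on the initial point [21, Ch. II, Thm. 3.2].

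We call $\Phi$ *bounded* if the set of states reachable from $x_0$ is bounded. We call it *stable* if it is bounded and incrementally stable. The latter means that for every $\varepsilon>0$ there is $\delta>0$ such that two solutions driven by the same input, with any $u(0)$, stay $\varepsilon$-close forever if they start $\delta$-close.

*Babuška's conditions* are

$$\langle f_1(\upsilon,x)-f_1(\upsilon,x'),\,x-x'\rangle\le0,\qquad\langle f_2(\upsilon,x)-f_2(\upsilon,x'),\,x-x'\rangle\ge0 \tag{4}$$

for all $\upsilon,x,x'$. For $n=1$ they are the conditions of [1], [8]. They make the distance between two solutions nonincreasing, so a bounded operator that satisfies (4) is stable.

The approximation error is

$$\|\Phi-\mathcal P\|:=\sup_u\,\sup_{t\ge0}\big|[\Phi(u)](t)-[\mathcal P(u)](t)\big|.$$

Let $E_n$, $E_n^{\rm st}$ and $E_n^{\rm B}$ be its infimum over all operators of order $n$, over the stable ones, and over the bounded ones that satisfy (4), respectively. Thus $E_n\le E_n^{\rm st}\le E_n^{\rm B}$.

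### C. Words

The lower bounds use inputs built from excursions around a base level $c\in[-1,1]$. Let $x_c$ be the state reached when the input rises from $-1$ to $c$.

A *word* $w=(\upsilon_1,\dots,\upsilon_m)$ is the piece of input $c\to\upsilon_1\to c\to\dots\to\upsilon_m\to c$, with each arrow monotone. It takes a state $x$ to a state $x\cdot w$, which is jointly continuous in $x$ and the letters $\upsilon_i$. Concatenation satisfies $x\cdot(ww')=(x\cdot w)\cdot w'$. For $\lambda\in[0,1]$, the word $\lambda w$ has letters $c+\lambda(\upsilon_i-c)$. In particular, $x\cdot(0w)=x$.

Let $c\in I(p)$. A *$p$-word* is a word whose letters lie in $I(p)$. It is *full* if both $\alpha_p$ and $\beta_p$ occur in it. A set $K\subset\mathbb R^n$ is *$p$-invariant* if $K\cdot w\subset K$ for every $p$-word $w$. If $p\preceq q$ and $c\in I(q)$, every $p$-invariant set is $q$-invariant.

## III. THE LOWER BOUND FOR GENERAL DUHEM OPERATORS

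In this section $\Phi$ is any Duhem operator of order $n$. We narrow the input range step by step, so that each step freezes one more rectangle of relays. We show that each rectangle either adds its mass to the error or uses up one dimension of the state space.

### A. Sets of accurate states

Let $c\in I(p)$. For a full $p$-word $w$, let $\pi_p(w)$ be the contribution of the relays outside $O(p)$ to the Preisach output at the end of $w$. By (R2), it depends only on $w$. For a compact interval $Y$, possibly empty, define

$$Z_p(Y):=\{x\in\mathbb R^n:\ h(c,x\cdot w)-\pi_p(w)\in Y\ \text{ for every full $p$-word }w\}.$$

Clearly $Z_p(\emptyset)=\emptyset$ and $Z_p(Y)\cap Z_p(Y')=Z_p(Y\cap Y')$.

**Lemma III.1.** *The following statements hold.*

*a) The set $Z_p(Y)$ is closed and $p$-invariant. If $E:=\|\Phi-\mathcal P\|$ is finite, then $x_c\in Z_p(Y)$ for some $Y$ of length $2E$.*

*b) Let $p\preceq q$ and $c\in I(q)$, and consider the $p$-words*

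$$w_\theta:=\big(\alpha_p,\ \beta_p,\ \alpha_q+\theta(\alpha_p-\alpha_q)\big),\qquad\theta\in[0,1].$$

*There is a continuous function $g$ with $g(1)-g(0)=2\mu(Q(p,q))$ such that $Z_p(Y)\cdot w_\theta\subset Z_q(Y+g(\theta))$ for all $Y$ and $\theta$.*

*Proof.* *Part a)* Closedness follows from continuity. If $w'$ is a $p$-word and $w$ is a full $p$-word, then $w'w$ is full and $\pi_p(w'w)=\pi_p(w)$. This gives invariance. Let $a$ be the contribution of the relays in $O(p)$ after the rise from $-1$ to $c$. By (R1), the Preisach output after a subsequent full $p$-word $w$ is $a+\pi_p(w)$. Hence $x_c\in Z_p([a-E,a+E])$.

*Part b)* Let $g(\theta)$ be the contribution of the relays in $O(q)\setminus O(p)$ at the end of $w_\theta$. By (R2), those outside $Q(p,q)$ do not depend on $\theta$. Those in $Q(p,q)$ are at $+1$ exactly when $\alpha<\alpha_q+\theta(\alpha_p-\alpha_q)$. So $g$ is continuous and $g(1)-g(0)=2\mu(Q(p,q))$. For every full $q$-word $w$, (R1) and (R2) give $\pi_p(w_\theta w)=g(\theta)+\pi_q(w)$, which is the claimed inclusion. $\square$

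### B. Error or dimension

For closed sets $K,A\subset\mathbb R^n$, let $H^k(K,A)$ denote the Čech cohomology of the pair $(K,K\cap A)$ with coefficients in $\mathbb Z_2$. We use the following standard properties [22, Ch. 6]. All sets in them are closed, and they need not be compact.

- **(H1)** Homotopic maps of pairs induce the same homomorphism. If $K\ne\emptyset$, then $H^0(K,\emptyset)\ne0$. If $K=\emptyset$ or $k>n$, then $H^k(K,A)=0$.
- **(H2)** Excision gives $H^k(K\cup C,A\cup C)\cong H^k(K,A\cup C)$. For $C\subset K$, there is an exact sequence
$$H^k(K,A\cup C)\to H^k(K,A)\to H^k(C,A)\to H^{k+1}(K,A\cup C).$$
- **(H3)** There is an exact Mayer–Vietoris sequence
$$H^k(C_0\cup C_1,A)\to H^k(C_0,A)\oplus H^k(C_1,A)\to H^k(C_0\cap C_1,A).$$

A *block of type $(p,k,d)$* is a pair of closed $p$-invariant sets $K,A$ such that $H^k(K,A)\ne0$ and $K\subset Z_p(Y)$ for some interval $Y$ with $|Y|\le d$. By (H1), every block has

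$$k\le n\qquad\text{and}\qquad d\ge0. \tag{5}$$

**Lemma III.2.** *Let $p\preceq q$, $c\in I(q)$ and $\delta>0$. If there is a block of type $(p,k,d)$, then there is a block of type $(q,\,k,\,d-2|\mu(Q(p,q))|)$ or a block of type $(q,\,k+1,\,d+\delta)$.*

*Proof.* Let $K,A,Y$ belong to the given block, and let $0\ne\omega\in H^k(K,A)$. With $w_\theta$ and $g$ from Lemma III.1, put

$$C_\theta:=K\cap Z_q(Y+g(\theta)),\qquad\varphi_\theta(x):=x\cdot w_\theta .$$

The sets $C_\theta$ are closed and $q$-invariant, and $\varphi_\theta$ maps $K$ into $C_\theta$ and $A$ into $A$.

Suppose first that $H^k(C_0\cap C_1,A)\ne0$. The nonempty set $C_0\cap C_1$ lies in $Z_q(Y')$ with $Y'=(Y+g(0))\cap(Y+g(1))$. So $Y'$ is nonempty and has length $|Y|-2|\mu(Q(p,q))|$. The pair $C_0\cap C_1,\,A$ is a block of the first type.

Suppose now that $H^k(C_0\cap C_1,A)=0$. By (H3), there is a class $\omega'\in H^k(C_0\cup C_1,A)$ that restricts to $0$ on $C_0$ and to $\omega|_{C_1}$ on $C_1$. Since $g$ is bounded, there are compact intervals $Y_1,\dots,Y_m$ of length $d+\delta$ such that each $Y+g(\theta)$ lies in one of them. Put

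$$K_i:=K\cap Z_q(Y_i),\qquad L_i:=K_1\cup\dots\cup K_i,\qquad L_0:=\emptyset .$$

Then $L_m$ contains every $C_\theta$.

We claim that $\omega'$ is not the restriction of any class $\omega''\in H^k(L_m,A)$. Assume that it is. Since $\varphi_0$ takes values in $C_0$, we have $\varphi_0^*\omega''=0$. Since $\varphi_1$ takes values in $C_1$, we have $\varphi_1^*\omega''=\varphi_1^*\omega$, where on the right $\varphi_1$ is regarded as a self-map of $(K,K\cap A)$. This self-map is homotopic to the identity through the maps $x\mapsto x\cdot(\lambda w_1)$, because $K$ and $A$ are $p$-invariant. Hence $\varphi_1^*\omega''=\omega\ne0$. But $\varphi_\theta$ is a homotopy of maps $(K,K\cap A)\to(L_m,L_m\cap A)$, so $\varphi_0^*\omega''=\varphi_1^*\omega''$. This contradiction proves the claim.

By (H2), the claim gives $H^{k+1}(L_m,A')\ne0$ for $A':=A\cup C_0\cup C_1$. Let $i\ge1$ be the first index with $H^{k+1}(L_i,A')\ne0$. Applying (H2) to $L_{i-1}\subset L_i$ gives

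$$0\ne H^{k+1}(L_i,A'\cup L_{i-1})\cong H^{k+1}(K_i,A'\cup L_{i-1}).$$

The sets $K_i$ and $A'\cup L_{i-1}$ are closed and $q$-invariant, so they form a block of the second type. $\square$

Iterating this alternative gives the main result of the section.

**Theorem III.3.** *Let $\Phi$ be any Duhem operator of order $n$, and let $p_0\preceq\dots\preceq p_N$ with $N>n$. Then $\|\Phi-\mathcal P\|$ is at least the sum of the $N-n$ smallest of the numbers $|\mu(Q(p_{i-1},p_i))|$, $1\le i\le N$. Consequently,*

$$\liminf_{n\to\infty}\,nE_n\ \ge\ \frac{J^2}{4}.$$

*If $\mu$ is constant, then $E_n\ge|\mu|/(4n)$ for every $n$.*

*Proof.* We may assume that $E=\|\Phi-\mathcal P\|$ is finite. Choose $c\in I(p_N)$ and $\delta>0$. By Lemma III.1 a), there is a block of type $(p_0,0,2E)$ with $A=\emptyset$. Apply Lemma III.2 to each of the $N$ steps of the chain. By (5), the second alternative occurs at most $n$ times. So the set $\mathcal I$ of steps at which the first alternative occurs has at least $N-n$ elements. Again by (5),

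$$2E+N\delta-2\sum_{i\in\mathcal I}|\mu(Q(p_{i-1},p_i))|\ge0 .$$

As $\delta$ is arbitrary, the first assertion follows.

For the second, we may assume $J>0$. Let $0<S<J$, apply Lemma II.1, and put $\kappa=S/(2(n+M))$. In each interval of the partition, mark off as many consecutive subintervals as possible on which $\Lambda$ increases by $\kappa$. There are at least $S/\kappa-M=2n+M$ of them in total. By (2), the images of their endpoints under $\gamma$ form a chain with at least $2n+M$ rectangles that satisfy $|\mu(Q)|\ge\kappa^2$. Hence

$$E_n\ge(n+M)\kappa^2=\frac{S^2}{4(n+M)} .$$

Let $n\to\infty$ and then $S\to J$. For constant $\mu$, use the chain of $2n$ equal squares from $(1,-1)$ to $(0,0)$. $\square$

The theorem also covers rate-dependent models $\dot x=f(u,\dot u,x)$, $y=h(u,x)$ with continuous data and unique global solutions. On inputs with $|\dot u|=1$, such a model is (3) with $f_1(\upsilon,x)=f(\upsilon,1,x)$ and $f_2(\upsilon,x)=-f(\upsilon,-1,x)$.

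### C. Comparison with a single encoding of the past

We recall the staircase description of the Preisach memory [3], [4]. At each time there is a monotone path from $(1,-1)$ to $(u,u)$, called the *staircase*, with the following property. If $q$ lies on it, the relays with $\alpha<\alpha_q,\ \beta<\beta_q$ are at $+1$, and those with $\alpha>\alpha_q,\ \beta>\beta_q$ are at $-1$. Initially the staircase is the side $\beta=-1$. When the input rises to $\upsilon$, the staircase is kept until it first meets the line $\alpha=\upsilon$, and then follows that line to $(\upsilon,\upsilon)$. When the input falls to $\upsilon$, the same happens with the line $\beta=\upsilon$.

In particular, a chain $(1,-1)=q_0\preceq\dots\preceq q_m=(u,u)$ of points of the staircase determines every relay outside the rectangles $Q(q_{j-1},q_j)$.

Choose the $q_j$ at equally spaced values of $\alpha-\beta$, so that each rectangle has area at most $m^{-2}$. Record these points and the contribution of each rectangle to the output. This takes $2m-1$ numbers besides $u$, and they depend continuously on the input. If the future input has range $I(p)$, the past affects the output only through the relays in $O(p)$. The boundary of $O(p)$ cuts at most two of the rectangles. So the recorded numbers and the future input determine every future output to within $2\max|\mu|/m^2$.

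A single encoding of the past in $n$ numbers can therefore have error $O(n^{-2})$. The larger error in Theorem III.3 arises because a Duhem operator must keep updating its state without access to the past input.

## IV. THE OPTIMAL STABLE DUHEM OPERATOR

We now determine the exact constant for stable operators. We prove the lower bound first and then construct operators that approach it.

### A. The lower bound

Let $\Phi$ be stable, fix $c$, and let $X$ be the closure of $\{x_c\cdot w: w\text{ a word}\}$. This set is compact and invariant under all words. On $X$ define

$$d_*(x,x'):=\sup_w|x\cdot w-x'\cdot w|,$$

where the supremum includes the empty word. By stability, $d_*$ is a metric that induces the usual topology. It dominates the Euclidean distance, and every word is nonexpansive for it.

The first lemma says that, after a suitable preparation, two states that can be merged can also be steered almost onto each other.

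**Lemma IV.1.** *Let $c\in I(p)$ and $\delta>0$. There is a $p$-word $e$ with the following property. If $x,x'\in X\cdot e$ and $x\cdot w=x'\cdot w'$ for some $p$-words $w,w'$, then $d_*(x\cdot b,x')<\delta$ for some full $p$-word $b$.*

*Proof.* Let $G$ be the closure, in the uniform metric, of the self-maps of $(X,d_*)$ induced by $p$-words. We compose maps from left to right. By the Arzelà–Ascoli theorem, $G$ is a compact semigroup of nonexpansive maps. By compactness and Zorn's lemma, there is a minimal nonempty closed set $G_0\subset G$ with $G_0G\subset G_0$. Fix $F\in G_0$. For every $T\in G$, the set $FTG$ is a nonempty closed subset of $G_0$ with the same property, so it equals $G_0$. Hence $FTT'=F$ for some $T'\in G$.

Let $e$ be a $p$-word at distance less than $\delta/3$ from $F$. Let $x,x',w,w'$ be as in the statement, write $x'=\tilde x\cdot e$, and put $\bar w=(\alpha_p,\beta_p)$. Choose $T'$ with $Fw'\bar wT'=F$, and a $p$-word $w''$ at distance less than $\delta/3$ from $T'$. The $p$-word $b=w\bar ww''$ is full. Consecutive points in the list

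$$x\cdot b=\tilde x\cdot ew'\bar ww'',\qquad \tilde x\cdot Fw'\bar ww'',\qquad \tilde x\cdot Fw'\bar wT'=\tilde x\cdot F,\qquad \tilde x\cdot e=x'$$

are at distance less than $\delta/3$. $\square$

We now find two inputs with opposite memories and the same final state. Lemma IV.1 lets us recombine their pieces so that all the differences in memory add up.

**Proposition IV.2.** *Let $\gamma,\tau_i,\Lambda,S,M$ be as in Lemma II.1. Every stable Duhem operator $\Phi$ of order $n$ satisfies*

$$\|\Phi-\mathcal P\|\ge\frac{S^2}{n+M}.$$

*Proof.* Fix $c\in I(\gamma(1))$, an integer $N\ge1$ and $\delta>0$. For $0\le k\le N$, put $p_k=(\alpha_k,\beta_k)=\gamma(k/N)$, and let $e_k$ be the word given by Lemma IV.1 for $p_k$ and $\delta$.

*Step 1: a sphere of inputs.* Let $\Sigma=\{\xi\in\mathbb R^{n+1}:\sum_i|\xi_i|=1\}$. For $\xi\in\Sigma$, put $t_0=0$ and $t_i=|\xi_1|+\dots+|\xi_i|$. Let $\sigma_\xi$ be the step function equal to $\operatorname{sign}\xi_i$ on $(t_{i-1},t_i)$. The map $\xi\mapsto\sigma_\xi$ is odd and continuous into $L^1(0,1)$. The set

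$$B(\xi)=\{t_1,\dots,t_n\}\cup\{\tau_0,\dots,\tau_M\}$$

satisfies $B(-\xi)=B(\xi)$. Define the continuous functions

$$\lambda_k(\xi)=\min\Big\{1,\ \max\big\{0,\ 2-N\operatorname{dist}(k/N,B(\xi))\big\}\Big\},\qquad 0\le k\le N,$$

$$\upsilon_k(\xi)=\frac{\alpha_k+\beta_k}{2}+\frac{\alpha_k-\beta_k}{2}\,N\!\int_{k/N}^{(k+1)/N}\!\sigma_\xi\ \in I(p_k),\qquad 0\le k<N,$$

and the word

$$W(\xi)=(\lambda_0e_0)\,\upsilon_0\,(\lambda_1e_1)\,\upsilon_1\cdots\upsilon_{N-1}\,(\lambda_Ne_N).$$

The map $\xi\mapsto x_c\cdot W(\xi)$ is continuous from the $n$-sphere $\Sigma$ to $\mathbb R^n$. By the Borsuk–Ulam theorem, there is $\xi$ with

$$x_c\cdot W(\xi)=x_c\cdot W(-\xi). \tag{6}$$

*Step 2: recombination.* Write $B(\xi)=\{0=s_0<\dots<s_m=1\}$, where $m\le n+M$. Put $k_j=\lfloor Ns_j\rfloor$ and $r_j=p_{k_j}$. Then $\lambda_{k_j}(\pm\xi)=1$. Cutting the two words just after each factor $e_{k_j}$ gives

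$$W(\pm\xi)=e_0V_1^\pm\cdots V_m^\pm .$$

Here $V_j^\pm$ is an $r_{j-1}$-word, which is empty if $k_j=k_{j-1}$.

For $0\le j\le m$, the states $x_j^\pm=x_c\cdot e_0V_1^\pm\cdots V_j^\pm$ lie in $X\cdot e_{k_j}$. The remaining factors are $r_j$-words, and by (6) they take $x_j^+$ and $x_j^-$ to the same state. So Lemma IV.1 applies to any ordered pair of states from $\{x_j^+,x_j^-\}$, whether equal or not.

Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_m)$ be any list of signs, and put $\varepsilon_0=\varepsilon_{m+1}=+$. Choose full $r_j$-words $b_j$, depending on $\varepsilon$, with

$$d_*\big(x_j^{\varepsilon_j}\cdot b_j,\ x_j^{\varepsilon_{j+1}}\big)<\delta,\qquad 0\le j\le m.$$

With $\bar w=(\alpha_N,\beta_N)$, define

$$W_\varepsilon=e_0\,b_0\,V_1^{\varepsilon_1}\,b_1\cdots V_m^{\varepsilon_m}\,b_m\,\bar w .$$

Since $x_{j-1}^\pm\cdot V_j^\pm=x_j^\pm$ and words are nonexpansive,

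$$|x_c\cdot W_\varepsilon-x_m^+\cdot\bar w|<(m+1)\delta\qquad\text{for every }\varepsilon. \tag{7}$$

*Step 3: the Preisach outputs.* The word $W_\varepsilon$ switches no relay in $O(r_0)$. The final states outside $O(r_m)$ are fixed by $\bar w$. The part of $W_\varepsilon$ from $b_{j-1}$ onward is a full $r_{j-1}$-word. By (R2), it fixes the relays of $O(r_j)\setminus O(r_{j-1})$ outside $Q(r_{j-1},r_j)$. Thus only the relays in the rectangles $Q(r_{j-1},r_j)$ can depend on $\varepsilon$.

Let $\sigma_j$ be the constant value of $\sigma_\xi$ on $(s_{j-1},s_j)$, and put $l=k_{j-1}+3$ and $l'=k_j-2$. Suppose that $l\le l'$. For $l\le k\le l'$ we have $s_{j-1}+2/N\le k/N\le s_j-2/N$. Hence $\lambda_k=0$, and the letter $\upsilon_k$ of $V_j^{\varepsilon_j}$ equals $\alpha_k$ if $\varepsilon_j\sigma_j=+1$ and $\beta_k$ otherwise. The letter $\upsilon_l$ therefore sets every relay of $Q(p_l,p_{l'})$ to $\varepsilon_j\sigma_j$, and the letters up to $\upsilon_{l'}$ do not reset any of them. All later letters of $W_\varepsilon$ lie in $I(p_{l'})$, so these relays end at $\varepsilon_j\sigma_j$.

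Put $Q_j=Q(\gamma(s_{j-1}),\gamma(s_j))$. Since $\gamma$ is Lipschitz, the rectangles $Q_j$, $Q(r_{j-1},r_j)$ and $Q(p_l,p_{l'})$ differ by sets of area $O(1/N)$. This remains true for $l>l'$ if the last rectangle is taken to be empty. So the Preisach output $y_\varepsilon$ at the end of $W_\varepsilon$ satisfies

$$\Big|y_\varepsilon-y_*-\sum_{j=1}^m\varepsilon_j\sigma_j\,\mu(Q_j)\Big|\le\frac{Cm}{N}, \tag{8}$$

where $y_*$ does not depend on $\varepsilon$, and $C$ depends only on $\gamma$ and $\mu$.

*Step 4: conclusion.* By (2) and the Cauchy–Schwarz inequality,

$$\sum_{j=1}^m|\mu(Q_j)|\ge\sum_{j=1}^m(\Lambda(s_j)-\Lambda(s_{j-1}))^2\ge\frac{S^2}{n+M}.$$

Choose $\varepsilon$ so that $\varepsilon_j\sigma_j\mu(Q_j)=|\mu(Q_j)|$ for all $j$. By (8),

$$y_\varepsilon-y_{-\varepsilon}\ge\frac{2S^2}{n+M}-\frac{2C(n+M)}{N}.$$

By (7), the two final states of $\Phi$ are within $2(n+M+1)\delta$ of each other. Since $h(c,\cdot)$ is uniformly continuous on $X$, the difference of the two outputs of $\Phi$ tends to zero with $\delta$. Letting $\delta\to0$ and $N\to\infty$ gives $2\|\Phi-\mathcal P\|\ge2S^2/(n+M)$. $\square$

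### B. The construction

Each state will track the point where the staircase crosses one curve in $\Delta$. The next lemma provides the function whose level curves we use.

**Lemma IV.3.** *Let $\eta>0$ and $\rho=|\mu|+\eta$. There is a continuous function $D$ on $\Delta$ that vanishes on the diagonal, satisfies $D(1,-1)\le J+\sqrt\eta+2\eta$, and obeys*

$$D(p)-D(q)\ge\eta\big(|I(p)|-|I(q)|\big)+\Big(|Q(p,q)|\min_{Q(p,q)}\rho\Big)^{1/2}\qquad\text{for }p\preceq q. \tag{9}$$

*Proof.* Let $D_0(p)$ be the supremum of $\ell_\rho$ over the monotone paths that start at $p$, and put $D(p)=D_0(p)+\eta|I(p)|$. This function vanishes on the diagonal. The bound at $(1,-1)$ follows from $\ell_\rho\le\ell_\mu+\sqrt\eta\,\ell_1$. Prefixing the segment from $p$ to $q$ to the paths that start at $q$ gives (9).

To prove continuity, let $p\preceq q$ differ by at most $\delta$ in each coordinate, and let $\gamma$ start at $p$. The relation $q\preceq\gamma(s)$ fails exactly on the longer of the two initial intervals $\{s:\alpha(s)>\alpha_q\}$ and $\{s:\beta(s)<\beta_q\}$. On that interval one coordinate varies by at most $\delta$ and the other by at most $2$. By the Cauchy–Schwarz inequality, it contributes at most $(2\delta\max\rho)^{1/2}$ to $\ell_\rho(\gamma)$. The rest of $\gamma$ contributes at most $D_0(q)$. Hence

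$$0\le D_0(p)-D_0(q)\le(2\delta\max\rho)^{1/2}.$$

For two arbitrary nearby points $p,q$, compare both with $(\max\{\alpha_p,\alpha_q\},\min\{\beta_p,\beta_q\})$. $\square$

Let $\psi$ be continuous and nondecreasing on $[-1,1]$, with $\psi(\upsilon)\ge\upsilon$. The *generalized play* associated with $\psi$ is defined by $z(0)=\psi(-1)$ and, on each interval of monotonicity starting at a time $t_0$, by

$$z(t)=\begin{cases}\max\{z(t_0),u(t)\}&\text{if $u$ rises},\\ \min\{z(t_0),\psi(u(t))\}&\text{if $u$ falls}.\end{cases} \tag{10}$$

The connection between plays and Duhem equations is classical [5]. We need a version that is uniform in time.

**Lemma IV.4.** *For every $\delta>0$ there is a scalar Duhem equation with Lipschitz vector fields that satisfies (4) and whose state obeys $|x(t)-z(t)|\le2\delta$ for all inputs and all $t$.*

*Proof.* Choose a nondecreasing function $\tilde\psi$ with $\psi\le\tilde\psi\le\psi+\delta$ and with a Lipschitz constant $L\ge1$. Put $x(0)=z(0)$ and

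$$f_1(\upsilon,x)=\frac L\delta\max\{\upsilon-x,0\},\qquad f_2(\upsilon,x)=\frac L\delta\max\{x-\tilde\psi(\upsilon),0\}.$$

These functions satisfy (4). We check that the bounds $u-\delta\le x\le\tilde\psi(u)+\delta$, which hold initially, are preserved.

While $u$ rises, $x$ is nondecreasing and moves only when $x<u$. Moreover, $f_1\ge1$ when $x\le u-\delta$. Hence

$$\max\{x(t_0),u-\delta\}\le x\le\max\{x(t_0),u\}.$$

While $u$ falls, $x$ is nonincreasing and moves only when $x>\tilde\psi(u)$. Moreover, $f_2\ge L$ when $x\ge\tilde\psi(u)+\delta$. Hence

$$\min\{x(t_0),\tilde\psi(u)\}\le x\le\min\{x(t_0),\tilde\psi(u)+\delta\}.$$

In both cases the bounds are preserved. Comparison with (10) shows that $|x-z|\le2\delta$ is preserved as well. $\square$

We can now prove the main result of this section.

**Theorem IV.5.** *Let $|\mu|$ be continuous and let $\mu$ be continuous almost everywhere. Then*

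$$\lim_{n\to\infty}nE_n^{\rm st}=\lim_{n\to\infty}nE_n^{\rm B}=J^2 .$$

*If $\mu$ is constant, then for every $n\ge1$*

$$E_n^{\rm st}=E_n^{\rm B}=\frac{|\mu|}{n+1}.$$

*Both statements remain true if the state equation is required to consist of $n$ decoupled scalar equations with Lipschitz vector fields.*

*Proof.* The lower bounds follow from Proposition IV.2 and Lemma II.1, and they are trivial if $J=0$.

For the upper bounds, fix $\eta>0$, take $D$ from Lemma IV.3, and put $\kappa=D(1,-1)/(n+1)$. By (9), $D$ is strictly increasing in $\alpha$ and strictly decreasing in $\beta$. It is also continuous and vanishes on the diagonal. So for $1\le j\le n$ the level set

$$\Gamma_j=\{p\in\Delta:D(p)=(n+1-j)\kappa\}$$

is the graph $\beta=\chi_j(\alpha)$ of a continuous, strictly increasing function on an interval $[a_j,1]$. It satisfies $\chi_j(a_j)=-1$ and $\chi_j(\alpha)<\alpha$. Put

$$\psi_j(\upsilon)=\chi_j^{-1}\big(\min\{\upsilon,\chi_j(1)\}\big).$$

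This function is continuous and nondecreasing, and $\psi_j(\upsilon)\ge\upsilon$.

Along the staircase, $D$ decreases strictly from $(n+1)\kappa$ to $0$. So the staircase meets $\Gamma_j$ in exactly one point $q_j=(z_j,\chi_j(z_j))$. Initially $z_j=a_j=\psi_j(-1)$. When the input rises to $\upsilon$, this point is kept if $z_j\ge\upsilon$, and otherwise it moves to the line $\alpha=\upsilon$. When the input falls to $\upsilon$, it is kept if $\chi_j(z_j)\le\upsilon$, and otherwise it moves to the line $\beta=\upsilon$. Thus $z_j$ is the generalized play (10) associated with $\psi_j$.

Put $q_0=(1,-1)$ and $q_{n+1}=(u,u)$, and consider the subsets of $\Delta$

$$U^+=\bigcup_{j=1}^{n+1}\{\alpha<\alpha_{q_j},\ \beta<\beta_{q_j}\},\qquad U^-=\bigcup_{j=1}^{n+1}\{\alpha>\alpha_{q_j},\ \beta>\beta_{q_j}\}.$$

Define the output map by

$$h(u,z_1,\dots,z_n):=\mu(U^+)-\mu(U^-),$$

where each $z_j$ is first projected onto $[a_j,1]$. This function is uniformly continuous on $[-1,1]\times\mathbb R^n$.

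When the $q_j$ lie on the staircase, the relays in $U^\pm$ are at $\pm1$, and all other relays lie in the rectangles $Q_j=Q(q_{j-1},q_j)$. Therefore

$$|h(u,z)-\mathcal P(u)|\le\sum_{j=1}^{n+1}\int_{Q_j}|\mu| .$$

Since $D(q_{j-1})-D(q_j)=\kappa$, inequality (9) shows that the sides of $Q_j$ are at most $\kappa/\eta$ and that $|Q_j|\min_{Q_j}\rho\le\kappa^2$. For all large $n$, the oscillation of $|\mu|$ on such rectangles is at most $\eta$. If $|\mu|$ is constant, this holds for every $n$. In either case $\max_{Q_j}|\mu|\le\min_{Q_j}\rho$, so the sum above is at most $(n+1)\kappa^2$.

Finally, replace each $z_j$ by the Duhem state of Lemma IV.4. The resulting operator is decoupled and bounded, and it satisfies (4). By the uniform continuity of $h$, the additional error tends to zero with $\delta$. Hence

$$E_n^{\rm B}\le\frac{(J+\sqrt\eta+2\eta)^2}{n+1}$$

for all large $n$, and for every $n$ if $|\mu|$ is constant. Since $\eta$ is arbitrary, the theorem follows. $\square$

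When $J>0$, the least order of a stable Duhem operator with error at most $\varepsilon$ is therefore $(1+o(1))J^2/\varepsilon$ as $\varepsilon\to0$. By Theorem III.3, giving up stability reduces this order asymptotically by at most a factor four.

### C. Examples with butterfly loops

The first example is the two-sided weight of [2, Example 3.4], given by $\mu=1$ for $\alpha+\beta>0$ and $\mu=-1$ elsewhere. Here $|\mu|=1$, so $J=1$ and $E_n^{\rm B}\sim1/n$. The function $D$ is proportional to $\alpha-\beta$, so the construction uses classical plays with equally spaced thresholds.

The second example is $\mu=\alpha+\beta$. At input level $\upsilon$, the descending branch of the major loop exceeds the ascending one by $2\int_{\beta<\upsilon<\alpha}\mu=2\upsilon(1-\upsilon^2)$. The loop is thus a butterfly with a crossing at $\upsilon=0$.

To compute $J$, extend a monotone path so that it runs from $(1,-1)$ to the diagonal. Parameterize it by $s=1-(\alpha-\beta)/2$ and put $\zeta=(\alpha+\beta)/2$. Then $\zeta(0)=0$ and $|\alpha'|\beta'=1-\zeta'^2$. Using $\int_0^1|\zeta|\le\int_0^1(1-s)|\zeta'|$, we obtain

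$$\ell_\mu=\int_0^1\!\sqrt{2|\zeta|(1-\zeta'^2)}\,ds\le\int_0^1\!\Big((1-s)|\zeta'|+\frac{1-\zeta'^2}{2}\Big)ds\le\int_0^1\!\frac{1+(1-s)^2}{2}\,ds=\frac23 .$$

Equality holds for $\zeta=s-s^2/2$, and inscribed polygons approach this value. Hence $J=2/3$. The optimal stable error is asymptotic to $4/(9n)$, and every Duhem operator of order $n$ has error at least $(1-o(1))/(9n)$.

### D. The strict Babuška conditions

The Duhem butterfly operators of [1] satisfy (4) strictly for $x\ne x'$, which makes their periodic orbit unique. The operators constructed above do not. The next proposition shows that this difference is necessary. Let $E_0$ be the least error of a memoryless model $y=h(u)$ with continuous $h$.

**Proposition IV.6.** *A bounded Duhem operator of any order that satisfies (4) strictly for $x\ne x'$ has error at least $E_0$. Moreover, $E_0>0$ unless $\mu=0$.*

*Proof.* Let $y^+(c)$ and $y^-(c)$ be the supremum and infimum of the Preisach output at times when $u=c$. Both are Lipschitz in $c$, so their midpoint is an optimal memoryless model and

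$$2E_0=\max_c\,(y^+(c)-y^-(c)).$$

The words $w_0$ and $w_1$ of Lemma III.1, followed by a common full $q$-word, give outputs that differ by $2\mu(Q(p,q))$. Hence $E_0>0$ unless $\mu=0$.

Take two pieces of input that end at level $c$, with Preisach outputs $y$ and $y'$. Continue both by repeating an excursion to a level $\upsilon$ with $0<|\upsilon-c|\le\delta$. Only relays with a threshold within $\delta$ of $c$ can switch, so the Preisach outputs change by $O(\delta)$ in total.

The excursion maps the closure of the states reachable at level $c$ into itself, and it strictly decreases the distance between distinct states. That set is compact, so the iterates from any two of its points converge to the same fixed point [23]. Hence $2\|\Phi-\mathcal P\|\ge|y-y'|-O(\delta)$. Let $\delta\to0$ and take the supremum over $y$, $y'$ and $c$. $\square$

## V. CONCLUSIONS

For Preisach weights that are continuous almost everywhere and have continuous modulus, and unless the weight vanishes, the best uniform approximation by Duhem operators of order $n$ has error of exact order $1/n$. Among stable operators the asymptotic constant is $J^2$, and it is approached under Babuška's conditions. It depends only on $|\mu|$, so a butterfly operator needs asymptotically as many states as the operator with weight $|\mu|$. Bounded operators that satisfy the strict conditions do no better in the worst case than a memoryless model.

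Two questions remain open. Without stability, the limit points of $nE_n$ are only known to lie in $[J^2/4,\,J^2]$. Also, the lower bounds place no limit on the number of input reversals, and the optimal error under such a limit is not determined here.
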